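\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newcommand\e{\epsilon}
\newcommand\ols{\textnormal{ols}}
\newcommand\sign[1]{\textnormal{sign}(#1)}
\newcommand\T{{\mathrm{\scriptscriptstyle T}}}
\newcommand\norm[1]{\lVert #1\rVert}

\begin{document}

\title{\bf A Short Proof of the Oracle Inequality for\\ Smooth Adjustment for Correlated Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the SACE estimator of Yang and Yang, which adds to the Lasso criterion a ridge penalty and a ``reversed'' penalty built from an initial Lasso fit. Their oracle inequality bounds its $l_2$ error by $K\sqrt{q\log p/n}$, and is derived from an error bound for the initial fit. We give a short, self-contained proof that needs no such input. The initial fit is itself a SACE estimator, and for whichever of the two estimators has the larger error, the cross term between them can be dropped. A single inequality then bounds both, under the original assumptions and with $K=7\sigma/\kappa$. We also show by examples that the two accompanying statements on variable selection need further assumptions, and we prove corrected versions.
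\end{abstract}

\section{Introduction}

Many methods for high-dimensional data work in two steps, using a first fit to design the penalty of a second. We study one of them in the linear model
\[y=X\beta+\e,\]
where $X=(X_1,\dots,X_p)$ is a fixed $n\times p$ matrix and $\e\sim N(0,\sigma^2I)$. The unknown vector $\beta$ has support $S$ of size $q$, and $p\geqslant2$ may be far larger than $n$.

The Lasso \citep{tib} minimizes
\[L(b)=\frac12\norm{y-Xb}_2^2+\lambda\norm{b}_1,\]
and the Elastic Net \citep{zh} adds a ridge term to it. Motivated by the estimator of \citet{liu}, \citet{yy} introduced Smooth Adjustment for Correlated Effects (SACE):
\begin{equation}\label{eq:sace}
\hat\beta(d):=\arg\min_b\Big\{L(b)+\frac12\norm{b}_2^2-d(\hat\beta^0)^\T b\Big\},\qquad d\in[0,1].
\end{equation}
In their theory the initial estimator $\hat\beta^0$ is the Lasso with the same $\lambda$. Replacing the $l_1$ penalty by the Minimax Concave Penalty (MCP) of \citet{zhang} gives their generalized method, GSACE. Their oracle inequality, Theorem~2 of that paper, says that SACE attains the $l_2$ rate $\sqrt{q\log p/n}$ under a restricted eigenvalue condition.

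For the Lasso, bounds of this type are proved by placing the error in a cone \citep{brt,neg}. The argument extends to $l_1+l_2$ penalties \citep{bunea,hvdg}. An initial estimator creates a new difficulty, because its error need not vanish off $S$ and so disturbs the cone inequality. For example, \citet{tf} impose the eigenvalue condition on a set that depends on the initial error, and \citet{hy} use the selection consistency of an initial Lasso. \citet{gliu} centers a ridge penalty at the Lasso and refits only the selected variables. For SACE, \citet{yy} import the Lasso bound of \citet{my} and \citet{neg} for $\hat\beta^0$ and use it in an analysis of the second step. We know of no other proof. Its details are in a supplement that we have not seen, so our comparison rests on the description in their main text.

We show that one analysis covers both steps. Since $\hat\beta(1)=\hat\beta^0$, it is enough to consider those $d$ for which SACE is at least as far from $\beta$ as the Lasso is. For such $d$ the ridge term dominates the contribution of the initial error, whatever its size, and only the usual cone computation remains. The proof uses a Gaussian tail bound, the first-order condition and the Cauchy--Schwarz inequality.

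Section~2 states the oracle inequality, followed by corrected forms of the two selection statements of \citet{yy}. Section~3 shows why these two need correcting, and Section~4 concludes. All proofs of the results in Section~2 are in the supplementary material at the end. The proof of the oracle inequality uses none of the material on selection.

\section{Methodology and Main Results}

As in \citet{yy}, the columns are scaled so that $X_j^\T X_j=n$. We write $G=X_S^\T X_S$, and $\Lambda_{\min}$ for the smallest eigenvalue.

\subsection{SACE}

Let $\hat\beta^0$ be any minimizer of $L$. Up to a constant, the criterion in \eqref{eq:sace} equals
\[L(b)+\frac12\norm{b-d\hat\beta^0}_2^2,\]
so its minimizer is unique. When $d=1$, the point $\hat\beta^0$ minimizes both terms. Hence
\begin{equation}\label{eq:fixed}
\hat\beta(1)=\hat\beta^0.
\end{equation}
This is the classical fact that a proximal map fixes the minimizers of its function \citep{rock}. Our main result is a new proof of the following theorem.

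\begin{thm}[Theorem 2 of \citealp{yy}]\label{thm:main}
Assume the Restricted Eigenvalue (RE) condition: for some $\kappa>0$,
\[\frac1n\norm{Xv}_2^2\geqslant\kappa\norm{v}_2^2\quad\text{whenever}\quad\norm{v_{S^c}}_1\leqslant7\norm{v_S}_1.\]
Let $\lambda=4\sigma\sqrt{n\log p}$ and suppose $\norm{\beta}_\infty\leqslant\lambda/4$. Then with probability at least $1-1/p$, simultaneously for all $d\in[0,1]$,
\[\norm{\hat\beta(d)-\beta}_2\leqslant\frac{7\sigma}{\kappa}\sqrt{\frac{q\log p}{n}}.\]
\end{thm}

The original statement leaves the constant unspecified, and writes the RE condition for an index set $\mathcal O$. We use the condition only for $\mathcal O=S$, which is implied by the condition for any $\mathcal O\supseteq S$.

The cone step of our proof is that of \citet{brt}. Starting from the first-order condition is also standard \citep[see][]{blt}, and so is controlling the ridge bias through $\norm{\beta}_\infty$ \citep{bunea}. What we add is the use of \eqref{eq:fixed} to remove the initial estimator from the analysis.

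Theorem~1 of \citet{yy} asserts that SACE is sign consistent whenever the Lasso is. Example~1 below shows that this fails without some restriction. It does hold when the Lasso recovers the signs with room to spare. Put $\delta=(1-d)\norm{\hat\beta^0}_2$ and, for $\gamma>0$ and $a\geqslant0$, consider the conditions
\begin{equation}\label{eq:margin}
\max_{j\notin S}|X_j^\T(y-X\hat\beta^0)|<\lambda-\sqrt\gamma\,\delta,\qquad
\min_{j\in S}|\hat\beta^0_j|>a+\frac{\gamma\delta}{n}.
\end{equation}

\begin{prop}\label{prop:sign}
Let $\lambda>0$, $d\in[0,1]$ and $\Lambda_{\min}(G/n)\geqslant1/\gamma$. If $\sign{\hat\beta^0}=\sign{\beta}$ and \eqref{eq:margin} holds with $a=0$, then $\sign{\hat\beta(d)}=\sign{\beta}$.
\end{prop}

\subsection{GSACE}

The MCP and GSACE criteria are obtained from $L$ and \eqref{eq:sace} on replacing $\lambda\norm{b}_1$ by $\sum_j\rho(b_j)$, where
\begin{equation}\label{eq:mcp}
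\rho(t)=\lambda\int_0^{|t|}\Big(1-\frac{nx}{\gamma\lambda}\Big)_+dx\ \geqslant\ \lambda|t|-\frac{nt^2}{2\gamma}.
\end{equation}
Let $\hat\beta^\ols$ be the least squares estimator supported on $S$. The oracle Liu estimator $\hat\beta^*$ is also supported on $S$, with $\hat\beta^*_S=(G+I)^{-1}(G+dI)\hat\beta^\ols_S$.

Theorem~3 of \citet{yy} takes $\lambda=4\sigma\sqrt{n\log p}$ and an MCP initial estimator, and assumes $\Lambda_{\min}(G/n)\geqslant1/\gamma$ and $\min_{j\in S}|\beta_j|\geqslant\gamma\lambda/n$. It asserts that, with probability at least $1-1/p$, GSACE has the signs of $\beta$ or equals $\hat\beta^*$. Example~2 shows that this can fail for every choice of local minimizers. The following substitute has stronger assumptions, and concerns local minimizers only.

\begin{prop}\label{prop:gsace}
Let $\lambda=4\sigma\sqrt{n\log p}$, $\Lambda_{\min}(G/n)\geqslant1/\gamma$ and $n\geqslant4\gamma^2$. Suppose $\min_{j\in S}|\beta_j|\geqslant2\gamma\lambda/n$ and $\norm{\beta}_2\leqslant\lambda/(4\sqrt\gamma)$. With probability at least $1-1/p$ the following holds. The vector $\hat\beta^0=\hat\beta^\ols$ is a local minimizer of the MCP criterion, and for every $d\in[0,1]$ the vector $\hat\beta^*$ has the signs of $\beta$ and is a strict local minimizer of the resulting GSACE criterion.
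\end{prop}

\section{Examples}

In both examples $\lambda=4\sigma\sqrt{n\log p}$, and the columns $X_3,\dots,X_p$ are orthogonal to $X_1$ and $X_2$. We use the bound $P(|X_j^\T\e|\geqslant\lambda/2)\leqslant p^{-2}$ from the proof of Theorem~\ref{thm:main}.

\medskip
\textbf{Example 1.} Take $X_1^\T X_2=0.9n$, $\beta=(\lambda/4,0,\dots,0)^\T$ and $d=0$, and let $n,p\to\infty$. The nonzero coefficient grows, but stays within the range allowed by Theorem~\ref{thm:main}. The residual $r_t=y-tX_1$ satisfies
\[X_2^\T r_t=0.9X_1^\T r_t+(X_2-0.9X_1)^\T\e,\qquad X_j^\T r_t=X_j^\T\e\quad(j\geqslant3),\]
and $X_1^\T\e$ and $X_2^\T\e$ are $o_P(\lambda)$.

For $t=(X_1^\T y-\lambda)/n=\lambda/4+o_P(\lambda)$ we get $X_1^\T r_t=\lambda$ and $X_2^\T r_t=0.9\lambda+o_P(\lambda)$. With probability tending to one, $(t,0,\dots,0)^\T$ therefore satisfies the Lasso optimality conditions with strict inequalities off $S$, and so is the unique solution. Thus the Lasso is sign consistent.

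If SACE equals $(t,0,\dots,0)^\T$ with $t>0$, its optimality conditions require $X_1^\T r_t=\lambda+t$ and $|X_2^\T r_t|\leqslant\lambda$. The first gives $t=(X_1^\T y-\lambda)/(n+1)=\lambda/4+o_P(\lambda)$. Then $X_2^\T r_t=9\lambda/8+o_P(\lambda)$, which violates the second. Hence the probability that SACE has the correct signs tends to zero. The obstruction is the one in the elastic irrepresentable condition of \citet{jy}.

\medskip
\textbf{Example 2.} Take $\gamma=2$, $X_1^\T X_2=n/2$, $\beta=(2\lambda/n)(1,-1,0,\dots,0)^\T$ and any $d\in[0,1]$. The assumptions of Theorem~3 of \citet{yy} hold, and
\[X_1^\T y=\lambda+X_1^\T\e,\qquad X_2^\T y=-\lambda+X_2^\T\e.\]
The angle between $X_1$ and $X_2$ is $\pi/3$, so $P(X_1^\T\e<0<X_2^\T\e)=1/6$. Hence $\norm{X_S^\T y}_\infty<\lambda$ with probability at least $1/6-2/p^2$, which exceeds $1/p$ for $p\geqslant8$.

By orthogonality, the MCP criterion is a function of $b_{S^c}$ plus
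\[f(b_S)=\frac12b_S^\T Gb_S-b_S^\T X_S^\T y+\rho(b_1)+\rho(b_2).\]
The function $f$ is convex, because $\Lambda_{\min}(G)=n/2$ and $\rho(t)+nt^2/4$ is convex. Also $f(0)=0$, and \eqref{eq:mcp} gives $f(b_S)\geqslant\sum_{j\in S}(\lambda-|X_j^\T y|)|b_j|$. On the above event, zero is thus the only local minimizer of $f$, so $\hat\beta^0_S=0$. The corresponding part of the GSACE criterion is then $f(b_S)+\norm{b_S}_2^2/2$, so every local minimizer of that criterion also vanishes on $S$. It has the wrong signs and almost surely differs from $\hat\beta^*$.

\section{Discussions}

We have proved the oracle inequality for SACE at full strength. By \eqref{eq:fixed} the theorem contains the $l_2$ bound for the Lasso, and our proof adds to the usual proof of that special case only a comparison of two norms and a bound on the ridge bias.

The proof gives a little more than the statement. It needs the RE condition only with $7/2$ in place of $7$. It uses the noise only through the event $\norm{X^\T\e}_\infty<\lambda/2$, so $d$ may be chosen from the data. For an arbitrary initial vector $\hat\beta^0$, the same lines apply whenever $\norm{\hat\beta(d)-\beta}_2\geqslant d\norm{\hat\beta^0-\beta}_2$, and so on that event
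\[\norm{\hat\beta(d)-\beta}_2\leqslant\max\Big\{\frac{7\sigma}{\kappa}\sqrt{\frac{q\log p}{n}},\ d\norm{\hat\beta^0-\beta}_2\Big\}.\]
The extra assumptions in Propositions~\ref{prop:sign} and~\ref{prop:gsace} are sufficient, and we do not claim that they are sharp.

\section*{Supplementary Material: Proofs}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
Each $X_j^\T\e$ is $N(0,n\sigma^2)$. The tail bound $P(|N(0,1)|\geqslant t)\leqslant e^{-t^2/2}$ gives $P(|X_j^\T\e|\geqslant\lambda/2)\leqslant p^{-2}$. We work on the event $\norm{X^\T\e}_\infty<\lambda/2$, which has probability at least $1-1/p$.

Put $u=\hat\beta(d)-\beta$ and $u^0=\hat\beta^0-\beta$. \emph{We may assume $\norm{u}_2\geqslant\norm{u^0}_2$.} Indeed, by \eqref{eq:fixed} this case includes $d=1$, and every $d$ that it leaves out has a smaller error than $d=1$. By Cauchy--Schwarz we then have $u^\T(u-du^0)\geqslant0$.

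The first-order condition for \eqref{eq:sace} reads
\[X^\T Xu+(u-du^0)=w,\qquad w:=X^\T\e-(1-d)\beta-\lambda z,\]
where $|z_j|\leqslant1$ and $z_j\hat\beta_j(d)=|\hat\beta_j(d)|$. For $j\in S$ we have $|w_j|\leqslant\lambda/2+\lambda/4+\lambda$. For $j\notin S$ we have $\beta_j=0$ and $z_ju_j=|u_j|$, so $w_ju_j\leqslant-\lambda|u_j|/2$. Taking the inner product with $u$ gives
\[\norm{Xu}_2^2\leqslant u^\T w\leqslant\frac{7\lambda}{4}\norm{u_S}_1-\frac{\lambda}{2}\norm{u_{S^c}}_1.\]
Hence $\norm{u_{S^c}}_1\leqslant\frac72\norm{u_S}_1$, and the RE condition yields
\[n\kappa\norm{u}_2^2\leqslant\norm{Xu}_2^2\leqslant\frac{7\lambda}{4}\sqrt q\,\norm{u}_2=7\sigma\sqrt{nq\log p}\,\norm{u}_2.\qedhere\]
\end{proof}

\begin{proof}[\bf Proof of Propositions~\ref{prop:sign} and~\ref{prop:gsace}]
We check the optimality conditions at a candidate supported on $S$, as in \citet{zy} and \citet{wain}. Let $a=0$ for the $l_1$ penalty and $a=\gamma\lambda/n$ for the MCP. In both cases the penalty is affine on $(a,\infty)$ and on $(-\infty,-a)$.

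Suppose that $\hat\beta^0$ has the signs of $\beta$ and satisfies \eqref{eq:margin}, and that the partial derivatives of the initial criterion in the coordinates $S$ vanish at $\hat\beta^0$. Define $\tilde\beta$ by
\[\tilde\beta_S=(G+I)^{-1}(G+dI)\hat\beta^0_S,\qquad\tilde\beta_{S^c}=0.\]
The difference $h=\hat\beta^0_S-\tilde\beta_S=(1-d)(G+I)^{-1}\hat\beta^0_S$ satisfies $\norm{h}_2\leqslant\gamma\delta/n$ and $\norm{X_Sh}_2\leqslant\delta\sqrt{\gamma/n}$, since the eigenvalues of $G$ are at least $n/\gamma$. By \eqref{eq:margin}, $\tilde\beta$ has the signs of $\beta$, we have $|\tilde\beta_j|>a$ on $S$, and $g_j:=|X_j^\T(y-X\tilde\beta)|<\lambda$ off $S$.

On $S$ the penalty has the same slopes at $\tilde\beta$ as at $\hat\beta^0$, and $(G+I)\tilde\beta_S-d\hat\beta^0_S=G\hat\beta^0_S$. So the partial derivatives of the second-step criterion $Q$ in the coordinates $S$ vanish at $\tilde\beta$. Both penalties obey the lower bound in \eqref{eq:mcp}, so for small $v$,
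\begin{equation}\label{eq:local}
Q(\tilde\beta+v)-Q(\tilde\beta)\geqslant\frac12\norm{v}_2^2+\sum_{j\notin S}\Big(\lambda-g_j-\frac{n|v_j|}{2\gamma}\Big)|v_j|\geqslant\frac12\norm{v}_2^2.
\end{equation}
Thus $\tilde\beta$ is a strict local minimizer. For SACE, convexity gives $\tilde\beta=\hat\beta(d)$, which proves Proposition~\ref{prop:sign}.

For Proposition~\ref{prop:gsace} take $\hat\beta^0=\hat\beta^\ols$, so that $\tilde\beta=\hat\beta^*$. The eigenvalue assumption forces $\gamma\geqslant1$ and $q\leqslant n$. The $p$ variables
\[X_j^\T(y-X\hat\beta^\ols)\quad(j\notin S),\qquad n(\hat\beta^\ols_j-\beta_j)/\sqrt\gamma\quad(j\in S)\]
are centered Gaussian with variance at most $n\sigma^2$. With probability at least $1-1/p$ they are all less than $\lambda/2$ in absolute value. On this event $\hat\beta^\ols$ has the signs of $\beta$, and
\[\sqrt\gamma\,\delta\leqslant\frac\lambda4+\frac{\gamma\lambda\sqrt q}{2n}\leqslant\frac\lambda2,\qquad
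\min_{j\in S}|\hat\beta^\ols_j|>\frac{3\gamma\lambda}{2n}\geqslant a+\frac{\gamma\delta}{n}.\]
So \eqref{eq:margin} holds. Since $\rho$ is constant for $|t|>a$ and $X_S^\T(y-X\hat\beta^\ols)=0$, the required partial derivatives vanish, and \eqref{eq:local} applies. The same expansion at $\hat\beta^\ols$, without the term $\frac12\norm{v}_2^2$, shows that $\hat\beta^\ols$ is a local minimizer of the MCP criterion.
\end{proof}

\end{document}
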